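# Sampling and the Polyak-Łojasiewicz inequality for LQR: a universal 64/27 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time linear quadratic regulator (LQR) cost satisfies a global Polyak-Łojasiewicz inequality (PŁI), while the continuous-time cost does not. This paper determines how the inequality is lost as the sampling period $h$ tends to zero. The standard estimate bounds the best global constant $\mu(h)$ from below by a multiple of $h^2$. We prove that the true order is $h$, for every controllable plant with independent inputs. We then show that the leading coefficient is universal. With identity initial covariance and input weight $\rho I$, one has $\mu(h)/h\to 64\rho/27$, whatever the dynamics, the state weight and the dimensions. This holds for the Euler discretization of every such plant, and for zero-order-hold sampling of every single-input plant and every generic multi-input plant. The gains at which the gradient flow is slowest have a closed-loop pole tending to $1/2$. Along the way we remove the effective horizon from the usual discrete-time gradient dominance constant, and obtain one inequality, uniform in $h$, that contains both the global and the saturated PŁI.

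## I. Introduction

The success of reinforcement learning has led to a close study of gradient methods that act directly on a feedback law. The LQR is the usual test case, because its cost is not convex in the gain and gradient methods nevertheless find its minimum.

The explanation is the Polyak-Łojasiewicz inequality $|\nabla J|^2\ge\mu(J-J^*)$ [2], [3]. Its best constant $\mu$ has a direct dynamical meaning. It is the largest rate for which $J-J^*\le e^{-\mu T}(J(K_0)-J^*)$ holds at all times $T$ along every solution of the gradient flow [1, Lemma 3].

For the LQR, the available inequality depends on the time axis. In discrete time the PŁI is global [4], [5]. In continuous time it holds on sublevel sets [6], [7], [10], and globally only in the saturated form $|\nabla J|^2\ge ar/(b+r)$, where $r=J-J^*$ [8]. Consequences of these weaker forms are developed in [1], [9], [11].

De Oliveira, Cui and Sontag [1] examined this contrast by discretizing a scalar plant with step $h$. They observed numerically that the global constant $\mu(h)$ tends to zero and that the gain attaining it escapes to infinity. The scalar integrator is also discussed in [9]. For general plants, the only estimate we know is the one obtained from [4], [5], which is a lower bound of order $h^2$.

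In this work we find the asymptotics of $\mu(h)$ in all dimensions. In Section II we prove a discrete-time PŁI whose constant depends on the overshoot of the optimal loop and not on its decay time. In Section III we apply it to sampled plants and state the main result, Theorem 3, which gives the law $\mu(h)\sim\frac{64}{27}\rho h$. We then describe the slowest gains and explain why the plant drops out. Section IV lists what remains open. The proofs are collected in the appendix.

## II. Theoretical Setup

For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Frobenius inner product and norm, and $\|\cdot\|$ denotes the operator norm. A matrix is Schur if its eigenvalues lie in the open unit disc.

### A. The discrete-time LQR and its gradient

Consider a stabilizable system $x_{t+1}=A_dx_t+B_du_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The stage cost is a positive definite quadratic form in $(x,u)$ with input block $R_d$. Let $\mathcal G$ be the set of gains $K$ for which $F=A_d-B_dK$ is Schur. For $K\in\mathcal G$, let $J(K)$ be the expected total cost of $u=-Kx$ when $\mathbb E[x_0x_0^\top]=I$. The function $J$ is smooth and has compact sublevel sets in $\mathcal G$ [5].

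Let $P_*$ be the stabilizing Riccati solution, $K^*$ the optimal gain and $J^*=J(K^*)$. Put

$$\Delta=K-K^*,\qquad R_*=R_d+B_d^\top P_*B_d,\qquad Y=\sum_{t\ge0}F^t(F^\top)^t,$$

and write $F_*$ and $Y_*$ for the values of $F$ and $Y$ at $K^*$. Completion of squares gives the standard formulas

$$J-J^*=\operatorname{tr}(R_*\Delta Y\Delta^\top)=\operatorname{tr}D,\qquad D=\Delta^\top R_*\Delta+F^\top DF,\tag{1}$$

$$\nabla J=2EY,\qquad E=R_*\Delta-B_d^\top DF.\tag{2}$$

**Definition 1.** The *global PŁI constant* of $J$ is

$$\mu=\inf_{K\in\mathcal G\setminus\{K^*\}}\frac{|\nabla J(K)|^2}{J(K)-J^*}.$$

The estimate of [4], in the form given in [5, Lemma 3.12], is

$$\mu\ge 4\lambda_{\min}(R_*)/\|Y_*\|.\tag{3}$$

The number $\|Y_*\|$ is an effective horizon. It diverges when a pole of the optimal loop approaches the unit circle.

### B. A PŁI that does not depend on the horizon

Let $d_*=\|F_*-I\|$, and let $H\succ0$ be any matrix with $F_*^\top HF_*\preceq H$, for instance $H=P_*$. Define

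$$\Gamma=\min\left\{\|Y_*\|^{1/2},\ \ 1+\sqrt{1+(2d_*+d_*^2)\|Y_*\|},\ \ 1+\sqrt{\frac{\operatorname{tr}H}{\lambda_{\min}(H)}}\right\}.\tag{4}$$

**Lemma 1.** For $K\in\mathcal G$, let $Z=\big(\sum_{t\ge0}F_*^t(F^\top)^t\big)Y^{-1}$. Then

$$J-J^*=\tfrac12\langle\nabla J,\Delta Z\rangle\qquad\text{and}\qquad\|Z\|\le\Gamma.$$

The matrix $Z$ is the least-squares regression of the optimal state trajectory on the current one. The direction $\Delta Z$ comes from interpolating closed-loop responses, as in system level synthesis [12], whereas the convex parametrization in [6], [10] interpolates Gramians. What matters here is that the bound on $Z$ holds for every stabilizing gain, however large.

**Theorem 1.** For every $K\in\mathcal G$,

$$J-J^*\le\frac\Gamma2\,|K-K^*|\,|\nabla J|,\qquad |\nabla J|^2\ge\frac{4\lambda_{\min}(R_*)\lambda_{\min}(Y)}{\Gamma^2}\,(J-J^*).\tag{5}$$

In particular, $\mu\ge4\lambda_{\min}(R_*)/\Gamma^2$.

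The first entry of (4) recovers (3). The other two can stay bounded while the horizon diverges. For example, if $\|F_*\|\le1$, then $\mu\ge4\lambda_{\min}(R_*)/(1+\sqrt n)^2$, no matter how slowly the optimal loop decays.

## III. Applications to sampled LQR policy optimization

Consider $\dot x=Ax+Bu$ with running cost $x^\top Qx+u^\top Ru$. For the rest of the paper we make the following assumption.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has full column rank, and $Q,R\succ0$.

We describe sampling in the delta-operator form of [15].

**Definition 2.** A *discretization* is a family of discrete-time problems with

$$A_d=I+h\mathsf A(h),\qquad B_d=h\mathsf B(h),\qquad\text{stage cost matrix } h\mathsf W(h),$$

where $\mathsf A,\mathsf B,\mathsf W$ are real analytic near $h=0$ and take the values $A$, $B$, $\operatorname{diag}(Q,R)$ at $h=0$. It is *index-preserving* if $(\mathsf A(h),\mathsf B(h))$ has the same controllability indices as $(A,B)$ for all small $h>0$.

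The Euler discretization used in [1], [9] has constant $\mathsf A,\mathsf B,\mathsf W$, so it is index-preserving for every plant. Exact zero-order-hold sampling has $\mathsf A=(e^{hA}-I)/h$ and $\mathsf B=h^{-1}\int_0^he^{sA}B\,ds$, with the running cost integrated over one period. Like any other discretization, it is index-preserving whenever

$$\operatorname{rank}[B,AB,\dots,A^{j-1}B]=\min\{jm,n\},\qquad j=1,\dots,n,$$

because these ranks determine the indices and maximal rank is an open condition. This covers all single-input plants, all fully actuated plants, and an open dense set of plants in every dimension.

We write $J_h$, $K_h^*$, $\mathcal G_h$ and $\mu(h)$ for the objects of Section II at period $h$.

### A. One inequality for all sampling periods

Since $R_*$ has order $h$ and $\|Y_*\|$ has order $1/h$, the right side of (3) has order $h^2$. The second entry of (4), however, remains bounded as $h\to0$.

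**Theorem 2.** For any discretization there are $c,h_0>0$ such that, for all $h\in(0,h_0]$ and $K\in\mathcal G_h$,

$$|\nabla J_h(K)|^2\ge c\left(hr+\frac r{1+r}\right),\qquad r=J_h(K)-J_h^*.\tag{6}$$

The first term is a global PŁI. The second is the saturated inequality of [8], which is recovered by letting $h\to0$ at fixed $K$.

**Corollary 1.** The flow $\dot K=-\nabla J_h(K)$ reduces the gap from $r_0$ to $\epsilon<r_0$ in time at most

$$\frac1c\left(\frac{\log(1+hr_0)}h+\log\frac{r_0}\epsilon\right).$$

The guaranteed decay has three phases. It is exponential with a rate of order $h$ while $r\ge1/h$, linear while $1\le r\le1/h$, and exponential with a rate independent of $h$ afterwards. The linear-exponential profile of [1] is what remains when the first phase is pushed to infinity.

### B. The universal law

**Theorem 3 (main result).** Let Assumption 1 hold.

1. For every discretization, $\mu(h)\ge ch$ for small $h$, and
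$$\limsup_{h\to0}\frac{\mu(h)}h\le\frac{64}{27}\lambda_{\max}(R).$$
2. For every index-preserving discretization,
$$\liminf_{h\to0}\frac{\mu(h)}h\ge\frac{64}{27}\lambda_{\min}(R).$$

In particular, if $R=\rho I$ and the discretization is index-preserving, then

$$\lim_{h\to0}\frac{\mu(h)}h=\frac{64}{27}\,\rho.\tag{7}$$

The limit does not involve $A$, $B$, $Q$, $n$ or $m$. An initial covariance $\Sigma\succ0$ reduces to the identity by a change of state coordinates. This multiplies the two asymptotic bounds by $\lambda_{\max}(\Sigma)$ and $\lambda_{\min}(\Sigma)$, respectively.

The gains that attain (7) also have a common structure.

**Proposition 1.** In the setting of (7), let $h_j\to0$ and let $K_j\in\mathcal G_{h_j}$ satisfy

$$\frac{|\nabla J_{h_j}(K_j)|^2}{h_j\,(J_{h_j}(K_j)-J^*_{h_j})}\to\frac{64}{27}\rho.$$

Then the closed-loop matrices have an eigenvalue tending to $1/2$, and $\liminf_j h_j|K_j|\ge1/(2\|B\|)$.

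The law also fixes the sensitivity of the flow to gradient errors.

**Corollary 2.** In the setting of (7), consider $\dot K=-\nabla J_h(K)+\mathsf d$, with $\mathsf d$ a bounded measurable disturbance. The smallest $\gamma(h)$ such that every solution satisfies $\limsup(J_h-J_h^*)\le\gamma(h)\sup|\mathsf d|^2$ obeys $\gamma(h)\sim27/(64\rho h)$.

### C. The scalar case and what it hides

For $n=m=1$, formulas (1) and (2) give

$$\frac{|\nabla J_h|^2}{J_h-J_h^*}=4R_*\frac{(1-F_*F)^2}{(1-F^2)^3}.$$

As $h\to0$ we have $F_*\to1$ and $R_*\sim\rho h$. At fixed $F$, the ratio is therefore asymptotic to $4\rho h/((1-F)(1+F)^3)$. This is smallest at $F=1/2$, where it equals $\frac{64}{27}\rho h$. For the example plotted in [1], Theorem 3 and Proposition 1 identify the two curves: the rate is asymptotic to $\frac{64}{27}h$, and the minimizing gain to $1/(2h)$.

The general case is not a perturbation of this computation. A chain of $n$ integrators has stabilizing gains of size $h^{-n}$, and with several inputs $\mathcal G_h$ can be unbounded. Poles may also approach the unit circle at many different speeds.

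Even in continuous time, large gains need not behave like scalar ones. For the double integrator with unit weights,

$$J=\frac{(1+k_1)(1+k_1+k_1^2+k_2^2)}{2k_1k_2},$$

so $\partial J/\partial k_2\sim-p^2/8$ along $K=(p^2,2p)$. Thus the boundedness of the gradient stated in [1, Lemma 8] fails along some high gain curves, and we make no use of it.

### D. Why the plant drops out

We first normalize the input. Put

$$\hat R=R_*/h,\qquad\hat A=\mathsf A-\mathsf BK_h^*,\qquad\hat B=\mathsf B\hat R^{-1/2}.$$

These matrices are analytic at $h=0$, with $\hat R(0)=R$ and $\hat A(0)$ Hurwitz (see the appendix). From now on, $\Delta$ denotes $\hat R^{1/2}(K-K_h^*)$. Then

$$F=I+h(\hat A-\hat B\Delta),\qquad J_h-J_h^*=h\varphi,\qquad\varphi=\sum_{t\ge0}|y_t|^2,\qquad y_t=\Delta F^t.\tag{8}$$

Let $G=\frac12\nabla_\Delta\varphi$ and $\hat\mu(h)=\inf4|G|^2/\varphi$. Since $\nabla J_h=2h\hat R^{1/2}G$,

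$$\lambda_{\min}(\hat R)\,\hat\mu(h)\le\mu(h)/h\le\lambda_{\max}(\hat R)\,\hat\mu(h).\tag{9}$$

On exponentially decaying matrix sequences, define the shift $(Sy)_t=y_{t+1}$ and the forms

$$\langle y,z\rangle_2=\sum_t\langle y_t,z_t\rangle,\qquad\langle y,z\rangle_w=\sum_t(t+1)\langle y_t,z_t\rangle,\qquad\mathcal B(y,z)=\langle(1-S)y,z\rangle_w.$$

The norms associated with the first two are $|\cdot|_2$ and $|\cdot|_w$. The constant in (7) originates in the following identity, which involves no system at all.

**Lemma 2.** Let $\eta(s)=\dfrac{16}{3(7-2s)}$. For an exponentially decaying sequence $y$, put $z=\eta(S)y$ and $g=(1-2S)z$. Then

$$2\mathcal B(y,z)-|z_0|^2=\frac{16}{27}|y|_2^2+\frac5{12}|g|_2^2+\frac3{16}|(1-S)g|_w^2.\tag{10}$$

If $\hat A$ were zero, the left side of (10) would equal $2\langle G,V\rangle-|V|^2$ for $V=\Delta\eta(F)$, and so would be at most $|G|^2$. The main work is to control the contribution of $\hat A$ over all stabilizing gains. To state the outcome, put

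$$\delta=|(1-2S)y|_2^2/\varphi\in[0,9].$$

This number measures how far $y$ is from being halved at every sample.

**Lemma 3.** Let the discretization be index-preserving and let $\epsilon>0$. For all sufficiently small $h$ and all stabilizing $\Delta\ne0$,

$$|G|^2\ge\left(\frac{16}{27}+\frac\delta{100}-\epsilon\right)\varphi.$$

The proof differentiates the cost along a Puiseux curve of hypothetical counterexamples. This device is familiar from the study of asymptotic critical values [13]. Here the sampling period varies along the curve, and its variation produces a term of the right sign.

For the opposite bound we find the cheapest gain of a given large size. The construction uses the classical separation of a high gain loop into a fast mode and its zero dynamics [14].

Write $\hat A_0=\hat A(0)$ and $\hat B_0=\hat B(0)$. Let $\Omega$ be the set of unit vectors $w\in\mathbb R^n$ such that $\hat B_0^\top w\ne0$ and

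$$\begin{bmatrix}sI-\hat A_0&\hat B_0\\w^\top&0\end{bmatrix}\tag{11}$$

has full row rank whenever $\operatorname{Re}s\ge0$. Define

$$b=\sup_{w\in\Omega}|\hat B_0^\top w|,\qquad f_a(\tau)=\frac{\tau^2}{1-(1-a\tau)^2}.$$

**Lemma 4.** The set $\Omega$ is nonempty. For any discretization and any $0<\tau<1/b$, the following hold.

1. For $w\in\Omega$ and $a=|\hat B_0^\top w|$, there are stabilizing $\Delta(h)$ with $h|\Delta(h)|\to\tau$ and $h^2\varphi\to f_a(\tau)$ as $h\to0$.
2. Along any sequence of stabilizing gains with $h\to0$ and $h|\Delta|\to\tau$, one has $\liminf h^2\varphi\ge f_b(\tau)$.

The plant enters only through $b$. This number cancels from $(f_b')^2/f_b=4/(x(2-x)^3)$, where $x=b\tau$.

## IV. Conclusions and future works

We have shown that the global PŁI constant of a sampled LQR problem is of exact order $h$. For index-preserving discretizations with normalized weights, its leading coefficient is $64/27$ for every plant. The proof also gave a horizon-free gradient dominance estimate and a single inequality joining the discrete- and continuous-time theories.

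Two questions remain open. For nongeneric multi-input plants, a zero-order hold can change the controllability indices. In that case we prove the order $h$ and the upper bound $64/27$, but not the matching coefficient. When $R$ is not a multiple of the identity, Theorem 3 determines the coefficient only up to the condition number of $R$, unless gains are measured in the norm $|R^{1/2}K|$.

## References

[1] A. C. B. de Oliveira, L. Cui, and E. D. Sontag, "Remarks on the Polyak-Łojasiewicz inequality and the convergence of gradient systems," arXiv:2503.23641, 2025.

[2] B. T. Polyak, "Gradient methods for minimizing functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, no. 4, 1963.

[3] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *ECML PKDD*, 2016, pp. 795–811.

[4] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *ICML*, 2018, pp. 1467–1476.

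[5] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[6] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear-quadratic regulator problem," *IEEE Trans. Autom. Control*, vol. 67, pp. 2435–2450, 2022.

[7] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, pp. 3887–3911, 2021.

[8] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," *Systems & Control Letters*, vol. 188, 105804, 2024.

[9] E. D. Sontag, "Some remarks on gradient dominance and LQR policy optimization," arXiv:2507.10452, 2025.

[10] Y. Watanabe and Y. Zheng, "Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator," arXiv:2503.10964, 2025.

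[11] E. D. Sontag, "Smooth globally PŁ functions are nonlinear least-squares, and so are their gradient-dominated cousins," arXiv:2608.08849, 2026.

[12] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, vol. 47, pp. 364–393, 2019.

[13] K. Kurdyka, P. Orro, and S. Simon, "Semialgebraic Sard theorem for generalized critical values," *J. Differential Geom.*, vol. 56, pp. 67–92, 2000.

[14] K.-K. D. Young, P. V. Kokotović, and V. I. Utkin, "A singular perturbation analysis of high-gain feedback systems," *IEEE Trans. Autom. Control*, vol. 22, pp. 931–938, 1977.

[15] R. H. Middleton and G. C. Goodwin, *Digital Control and Estimation: A Unified Approach*. Prentice Hall, 1990.

[16] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, pp. 173–188, 1970.

[17] L. van den Dries, "A generalization of the Tarski-Seidenberg theorem, and some nondefinability results," *Bull. Amer. Math. Soc.*, vol. 15, pp. 189–193, 1986.

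[18] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, pp. 497–540, 1996.

[19] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

## Appendix

### A. Proofs of Results from Section II

#### Proof of Lemma 1

Since $B_d\Delta=F_*-F$, formulas (1) and (2) give $\Delta^\top E=D-F_*^\top DF$. Hence $D=\sum_t(F_*^\top)^t\Delta^\top EF^t$. Taking traces,

$$J-J^*=\operatorname{tr}(\Delta^\top EYZ^\top)=\langle EY,\Delta Z\rangle,$$

which is the stated identity.

Put $N=ZYZ^\top$. Then

$$0\preceq\sum_t(F_*^t-ZF^t)(F_*^t-ZF^t)^\top=Y_*-N.$$

Since $Y\succeq I$, it follows that $ZZ^\top\preceq N\preceq Y_*$. This is the first bound in (4).

Next, $F_*ZYF^\top=ZY-I$ and $FYF^\top=Y-I$. Expanding with these relations,

$$0\preceq(F_*Z-ZF)Y(F_*Z-ZF)^\top=F_*NF_*^\top-N+I-(Z-I)(Z-I)^\top.\tag{12}$$

We have $\|F_*NF_*^\top-N\|\le(2d_*+d_*^2)\|Y_*\|$, so (12) gives the second bound. Finally, multiply (12) by $H$ and take traces. Since $\operatorname{tr}((F_*^\top HF_*-H)N)\le0$, we get $\lambda_{\min}(H)|Z-I|^2\le\operatorname{tr}H$, which gives the third bound. ∎

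#### Proof of Theorem 1

The first inequality follows from Lemma 1 and the Cauchy–Schwarz inequality. For the second, square the first and use $J-J^*\ge\lambda_{\min}(R_*)\lambda_{\min}(Y)|\Delta|^2$, which follows from (1). The bound on $\mu$ follows from $Y\succeq I$. ∎

### B. Proofs of Results from Section III

#### Preliminary estimates

Throughout, $h$ is small. The letters $c$ and $C$ denote positive constants that depend on neither $h$ nor the gain.

Let $\mathsf Q,\mathsf N,\mathsf R$ be the state, cross and input blocks of $\mathsf W$. Divided by $h$, the Riccati equation reads

$$\mathsf Q+\mathsf A^\top P+P\mathsf A+h\mathsf A^\top P\mathsf A=M^\top(\mathsf R+h\mathsf B^\top P\mathsf B)^{-1}M,\qquad M=\mathsf N^\top+\mathsf B^\top P(I+h\mathsf A).$$

At $h=0$ this is the continuous-time Riccati equation. Its derivative in $P$ at the stabilizing solution is the Lyapunov operator of a Hurwitz matrix, and so is invertible. The implicit function theorem gives an analytic solution, whose closed loop $F_*=I+h\hat A$ has $\hat A_0$ Hurwitz. A quadratic Lyapunov function for $\hat A_0$ shows that

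$$\|F_*^t\|\le C(1-ch)^t.\tag{13}$$

This solution is therefore the stabilizing one, and $\hat A,\hat B,\hat R$ are analytic. By (13), $\|Y_*\|\le C/h$. Also $d_*\le Ch$, so $\Gamma\le C$.

The proof of Theorem 1 uses only (1) and (2). It therefore applies to $\varphi$, with $I$ in place of $R_*$ and $h\hat B$ in place of $B_d$, and gives

$$\varphi\le\Gamma|\Delta||G|,\qquad\Gamma^2|G|^2\ge\lambda_{\min}(Y)\varphi.\tag{14}$$

Let $\theta=\|I-F\|$, so that $\theta\le Ch(1+|\Delta|)$. If $v$ is a unit eigenvector of $Y$ for $\lambda_{\min}(Y)$, then

$$1=v^\top(Y-FYF^\top)v\le\lambda_{\min}(Y)\big(1-|F^\top v|^2\big).$$

Consequently,

$$\lambda_{\min}(Y)\ge\frac1{1-\max\{1-\theta,0\}^2}\ge\max\Big\{1,\frac1{2\theta}\Big\}.\tag{15}$$

Finally, $F^t=F_*^t-h\sum_{s<t}F_*^{t-1-s}\hat By_s$. By (13) and Young's convolution inequality,

$$\operatorname{tr}Y\le C(h^{-1}+\varphi).\tag{16}$$

#### Proof of Theorem 2

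By (15), $h\lambda_{\min}(Y)\ge\max\{h,\ c/(1+|\Delta|)\}$. Hence $r=h\varphi\ge c|\Delta|^2/(1+|\Delta|)$, which implies $1+|\Delta|\le C(1+r)$. It follows that $h\lambda_{\min}(Y)\ge c\,(h+1/(1+r))$. Insert this in (5), and use $\lambda_{\min}(R_*)\ge ch$ and $\Gamma\le C$. ∎

#### Proof of Corollary 1

Along the flow, $\dot r\le-c\,(hr+r/(1+r))$. Separate variables and use

$$\Big(hr+\frac r{1+r}\Big)^{-1}\le\frac1r+\frac1{1+hr}.\qquad∎$$

#### Proof of Lemma 2

Let $\omega(s)=1/\eta(s)=\frac3{16}(7-2s)$, so that $y=\omega(S)z$. Direct expansion verifies the polynomial identity

$$\begin{aligned}&(1-s_1)\omega(s_1)+(1-s_2)\omega(s_2)-(1-s_1s_2)^2-\tfrac{16}{27}(1-s_1s_2)\omega(s_1)\omega(s_2)\\&\qquad=(1-2s_1)(1-2s_2)\left[\tfrac5{12}(1-s_1s_2)+\tfrac3{16}(1-s_1)(1-s_2)\right].\end{aligned}$$

Indeed, with $\alpha=s_1+s_2$ and $\pi=s_1s_2$, both sides equal

$$\tfrac1{48}\big(29-67\alpha+18\alpha^2+105\pi-14\alpha\pi-44\pi^2\big).$$

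Apply the linear functional that sends $s_1^is_2^j$ to $\langle S^iz,S^jz\rangle_w$. By telescoping, it sends $(1-s_1s_2)s_1^is_2^j$ to $\langle S^iz,S^jz\rangle_2$, and $(1-s_1s_2)^2$ to $|z_0|^2$. The result is (10). ∎

#### Proof of Lemma 3

We use three facts about sets definable in $\mathbb R_{\rm an}$, that is, globally subanalytic sets [17], [18].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,h_1)$ is given near $0$ by a convergent Puiseux series with finitely many negative powers.

In the normalized variables, $D=\sum_ty_t^\top y_t$ and $\operatorname{tr}D=\varphi$. Regarded as a function of $\Delta$ and $F$ separately, $\varphi$ has differential

$$\tfrac12\,d\varphi=\operatorname{tr}(d\Delta\,Y\Delta^\top)+\operatorname{tr}(D\,dF\,YF^\top).\tag{17}$$

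In particular,

$$\langle G,V\rangle=\operatorname{tr}(VY\Delta^\top)-h\operatorname{tr}(D\hat BVYF^\top).\tag{18}$$

Let $p$ and $\tilde p$ be real power series with radius of convergence greater than one. Expanding $D$ and $Y$ gives

$$\operatorname{tr}\big(Dp(F)Y\tilde p(F)^\top\big)=\langle p(S)y,\tilde p(S)y\rangle_w.\tag{19}$$

We also have $\langle y,z\rangle_w-\langle Sy,Sz\rangle_w=\langle y,z\rangle_2$. With $\psi=|(1-S)y|_w^2$, this yields

$$\mathcal B(y,y)=\frac{\varphi+\psi}2,\qquad\operatorname{tr}\big(D(F-I)YF^\top\big)=\frac{\psi-\varphi}2.\tag{20}$$

*Step 1: a curve of counterexamples.* Suppose the lemma fails for some $\epsilon>0$. The violating pairs $(h,\Delta)$ with $0<h\le h_0$ form a definable set, because $\hat A$ and $\hat B$ are analytic on $[0,h_0]$ and all other relations are semialgebraic. Its projection on the $h$ axis accumulates at $0$, and so contains an interval $(0,h_1)$. Choose a definable curve $\Delta(h)$ of violating gains. Since $\frac{16}{27}+\frac9{100}<\frac7{10}$, along this curve

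$$|G|^2<\Big(\frac{16}{27}+\frac\delta{100}-\epsilon\Big)\varphi<\frac7{10}\varphi.\tag{21}$$

By (14) and (21), $\lambda_{\min}(Y)\le C$ and $|\Delta|^2\le\varphi\le C|\Delta|^2$. Then (15) gives $|\Delta|\ge c/h$, and (16) gives $\operatorname{tr}Y\le C\varphi$. Hence there is $\beta\ge1$ such that the Puiseux series of $\Delta$ and $\varphi$ have leading orders $h^{-\beta}$ and $h^{-2\beta}$. Differentiating them term by term,

$$h\Delta'=-\beta\Delta+o(|\Delta|),\qquad h\varphi'=-2\beta\varphi+o(\varphi).\tag{22}$$

Here and below, a prime on a function of $h$ denotes the total derivative along the curve.

*Step 2: the variation of the plant.* The pairs $(\hat A(h),\hat B(h))$, for $0\le h\le h_0$, have the same controllability indices. By Brunovský's theorem [16], they lie in one orbit of the group generated by state feedback and by changes of state and input coordinates. This orbit is semialgebraic and homogeneous, hence an embedded submanifold. Its tangent space at $(\hat A,\hat B)$ is the image of the linear map

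$$(X,L,U)\mapsto(X\hat A-\hat AX-\hat BL,\ X\hat B+\hat BU).$$

This map has constant rank along the orbit, so its pseudoinverse is continuous in $h\in[0,h_0]$. Therefore $(\hat A',\hat B')$ is the image of a bounded triple $(X,L,U)$. With $V_1=L+U\Delta+\Delta X$, we obtain

$$h(\hat A'-\hat B'\Delta)=XF-FX-h\hat BV_1.$$

The Lyapunov equations for $Y$ and $D$ give

$$\operatorname{tr}\big(D(XF-FX)YF^\top\big)=\operatorname{tr}(\Delta XY\Delta^\top)-\operatorname{tr}(DX).$$

When we combine this with (18), the term $\operatorname{tr}(\Delta XY\Delta^\top)$ cancels, and

$$h\operatorname{tr}\big(D(\hat A'-\hat B'\Delta)YF^\top\big)=\langle G,V_1\rangle-\operatorname{tr}(DX)-\operatorname{tr}\big((L+U\Delta)Y\Delta^\top\big)=O(\varphi).\tag{23}$$

The last estimate uses $|G|\le\sqrt\varphi$, $|V_1|\le C\sqrt\varphi$, and $|\operatorname{tr}(LY\Delta^\top)|\le C\sqrt{\varphi\operatorname{tr}Y}\le C\varphi$.

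*Step 3: the radial derivative.* Differentiating the expression for $F$ in (8),

$$hF'=(F-I)+h^2(\hat A'-\hat B'\Delta)-h\hat B\,(h\Delta').$$

By (17), (18), (20) and (23),

$$\tfrac12h\varphi'=\langle G,h\Delta'\rangle+\tfrac12(\psi-\varphi)+O(h\varphi).$$

Substituting (22), and using $|G||\Delta|\le\varphi$,

$$\langle G,\Delta\rangle=\varphi-\frac{\varphi-\psi}{2\beta}+o(\varphi).\tag{24}$$

By (21), the left side is at most $\sqrt{7/10}\,\varphi$. So the definable function $\psi/\varphi$ has a limit $q\in[0,1)$. Since $\beta\ge1$, equations (20) and (24) imply

$$\langle G,\Delta\rangle\ge\mathcal B(y,y)-o(\varphi).\tag{25}$$

*Step 4: the case $\beta\ge3/2$.* Now (24) gives $\lim\langle G,\Delta\rangle/\varphi\ge(2+q)/3$. For small $h$ we also have

$$|Sy|_2\ge|y|_2-|(1-S)y|_2\ge\sqrt\varphi-\sqrt\psi\ge0.$$

Hence $|\Delta|^2=|y|_2^2-|Sy|_2^2\le2\sqrt{\varphi\psi}-\psi$. The Cauchy–Schwarz inequality and (21) yield

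$$\frac{(2+q)^2}9\le\frac7{10}\,(2\sqrt q-q).$$

Dropping the term $q^2$, this implies $10.3\,q-12.6\sqrt q+4\le0$. That is impossible, because $12.6^2<4\cdot10.3\cdot4$.

*Step 5: the case $\beta<3/2$.* Since $h\hat B\Delta=I-F+h\hat A$, equations (18) and (19) give

$$\langle G,\Delta p(F)\rangle=\mathcal B(y,p(S)y)-e(p),\qquad e(p)=h\operatorname{tr}\big(D\hat Ap(F)YF^\top\big).\tag{26}$$

Here we used $\langle z,y\rangle_2-\langle(1-S)z,Sy\rangle_w=\mathcal B(y,z)$, with $z=p(S)y$. By (25), $e(1)\le o(\varphi)$.

We next estimate $e$ on functions with a double zero at $1$. Put

$$\xi^2=\sum_t|(I-F)F^t|^2=h^2\sum_t|\hat AF^t-\hat By_t|^2\le Ch^2\varphi.$$

Because $(I-F)YF^\top=I-Y(I-F)^\top$, for every $j\ge0$ we have

$$(I-F)^2F^jYF^\top=(I-F)F^j-(I-F)F^jY(I-F)^\top.$$

Both $|(I-F)F^j|$ and $|(I-F)F^jY^{1/2}|$ are at most $\xi$, so the right side has norm at most $\xi+\xi^2$. Moreover, $h\xi^2\le Ch^{3-2\beta}\to0$. Therefore

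$$\sup_{j\ge0}\big|e\big((1-s)^2s^j\big)\big|\le Ch(\xi+\xi^2)\varphi=o(\varphi).\tag{27}$$

The function $\eta$ of Lemma 2 has value $\frac{16}{15}$ and derivative $\frac{32}{75}$ at $s=1$. To cancel this derivative, fix $\sigma\in(0,1)$ and set

$$\eta_\sigma(s)=\eta(s)+\tfrac{32}{75}(1-s)\ell(s),\qquad\ell(s)=\frac\sigma{1-(1-\sigma)s}.$$

This function is analytic on a neighborhood of the closed unit disc, and its derivative vanishes at $1$. Thus

$$\eta_\sigma(s)=\tfrac{16}{15}+(1-s)^2\sum_ja_js^j,\qquad\sum_j|a_j|<\infty.$$

From $e(1)\le o(\varphi)$ and (27), we conclude that $e(\eta_\sigma)\le o(\varphi)$.

The correction does not decrease $\mathcal B$. To see this, put $d=(1-S)y$ and $k=\ell(S)d$. Since $S$ is a contraction for $|\cdot|_w$,

$$\sigma\langle d,k\rangle_w=|k|_w^2-(1-\sigma)\langle Sk,k\rangle_w\ge0.$$

Hence $\mathcal B(y,\eta_\sigma(S)y)\ge\mathcal B(y,z)$, where now $z=\eta(S)y$.

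The correction also has little effect on the test direction $V=\Delta\eta_\sigma(F)=z_0+\frac{32}{75}k_0$. Indeed,

$$|k_0|\le\sigma\Big(\sum_t(1-\sigma)^{2t}\Big)^{1/2}|d|_2\le2\sqrt{\sigma\varphi},\qquad|z_0|\le\tfrac{16}{15}\sqrt\varphi.$$

So $|V|^2\le|z_0|^2+C\sqrt\sigma\,\varphi$, with $C$ an absolute constant. By (26) and Lemma 2,

$$|G|^2\ge2\langle G,V\rangle-|V|^2\ge\tfrac{16}{27}\varphi+\tfrac5{12}|g|_2^2-C\sqrt\sigma\,\varphi-o(\varphi).$$

Finally, $(1-2S)y=\omega(S)g$ gives $\delta\varphi\le(27/16)^2|g|_2^2$, so that $\frac5{12}|g|_2^2\ge\delta\varphi/100$. Choose $\sigma$ with $C\sqrt\sigma<\epsilon$ and let $h\to0$. This contradicts (21). ∎

#### Proof of Lemma 4

*The set $\Omega$.* By controllability, (11) loses row rank at $s$ exactly when $w^\top$ annihilates the state component of $\ker[sI-\hat A_0,\ \hat B_0]$.

Use Brunovský coordinates with indices $\kappa_1,\dots,\kappa_m$. These are all positive, because $\hat B_0$ has full column rank. The state component is spanned by the $m$ vectors that have $(1,s,\dots,s^{\kappa_i-1})$ in block $i$ and zeros elsewhere. So the rank drops precisely at the common roots of $m$ polynomials whose coefficients are the coordinates of $w$.

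If $m\ge2$, generic polynomials have no common root. Hence $\Omega$ is dense in the unit sphere, and $b=\|\hat B_0\|$.

If $m=1$, the rank drops at the roots of

$$p_w(s)=w^\top\operatorname{adj}(sI-\hat A_0)\hat B_0.$$

The map $w\mapsto p_w$ is a linear bijection onto the polynomials of degree less than $n$, and the coefficient of $s^{n-1}$ is $w^\top\hat B_0$. In both cases $\Omega$ is nonempty.

*Part 1.* Let $v=\hat B_0^\top w/a$, and let $\Pi=I-\hat B_0vw^\top/a$, which is a projection onto $\ker w^\top$.

The pair $(\Pi\hat A_0,\Pi\hat B_0)$ on $\ker w^\top$ is stabilizable. Otherwise the Hautus test gives $s$ with $\operatorname{Re}s\ge0$ and a nonzero row vector $\zeta=\zeta\Pi$ such that $\zeta\hat B_0=0$ and $\zeta(sI-\hat A_0)$ vanishes on $\ker w^\top$. Then $\zeta(sI-\hat A_0)$ is a multiple of $w^\top$, which contradicts the rank condition on (11).

Choose $L$ so that $\Pi(\hat A_0-\hat B_0L)$ is Hurwitz on $\ker w^\top$, and set $\Delta=(\tau/h)vw^\top+L$. Then

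$$F=I+h(\hat A-\hat BL)-\tau\hat Bvw^\top$$

is analytic at $h=0$. There it has the simple eigenvalue $1-a\tau\in(0,1)$, and it acts as the identity on the range of $\Pi$.

By analytic perturbation theory [19, Ch. II], the spectral projection $\Pi_h$ for the eigenvalues near $1$ is analytic, and $\Pi_h=T_h\Pi T_h^{-1}$ with $T_h$ analytic and $T_0=I$. Differentiating $\Pi_h(F-I)\Pi_h$ at $h=0$ and using $w^\top\Pi=0$ gives

$$(F-I)\Pi_h=h\,\Pi(\hat A_0-\hat B_0L)\Pi+O(h^2).$$

As in (13), it follows that $\|F^t\Pi_h\|\le C(1-ch)^t$. In particular, $F$ is Schur for small $h$.

Since $w^\top\Pi_h=O(h)$, we have $\Delta\Pi_h=O(1)$. Therefore $\sum_t|\Delta F^t\Pi_h|^2=O(1/h)$. On the complementary eigenspace,

$$h\Delta F^t(I-\Pi_h)=\lambda_h^t\,h\Delta(I-\Pi_h),$$

where $\lambda_h\to1-a\tau$ and $h\Delta(I-\Pi_h)\to\tau vw^\top$. The triangle inequality for $|\cdot|_2$ gives $h^2\varphi\to f_a(\tau)$.

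*Part 2.* If $m\ge2$, then $\theta\le b\tau+o(1)$. The claim follows from (15) and $\varphi\ge\lambda_{\min}(Y)|\Delta|^2$.

Let $m=1$. Pass to a subsequence that realizes the limit inferior and along which $h\Delta\to\tau w^\top$, with $|w|=1$. Put $a=w^\top\hat B_0$. Then $hy_t\to\tau(1-a\tau)^tw^\top$ for each $t$, and Fatou's lemma gives

$$\liminf h^2\varphi\ge\tau^2\sum_t(1-a\tau)^{2t}.$$

If $a\le0$, the sum is infinite. If $a>0$, it suffices to prove $a\le b$, since the right side is then $f_a(\tau)\ge f_b(\tau)$.

We have, coefficientwise,

$$h\det(sI-\hat A+\hat B\Delta)=h\det(sI-\hat A)+h\Delta\operatorname{adj}(sI-\hat A)\hat B\ \longrightarrow\ \tau p_w(s).$$

The roots of the left side satisfy $|1+hs|<1$, and so have negative real part. By Hurwitz's theorem, all roots of $p_w$ satisfy $\operatorname{Re}s\le0$. For $\epsilon>0$, the polynomial $p_w(s+\epsilon)$ has degree $n-1$ and all its roots in the open left half-plane. After normalization, it corresponds to an element of $\Omega$, and this element tends to $w$ as $\epsilon\to0$. Hence $a\le b$. ∎

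#### Proof of Theorem 3

Theorem 2 gives $\mu(h)\ge ch$. In the index-preserving case, Lemma 3 gives $\liminf\hat\mu(h)\ge64/27$. By (9), it remains to show that $\limsup\hat\mu(h)\le64/27$ for every discretization.

Fix $0<\tau_1<\tau_0=1/(2b)$ and $w\in\Omega$, and put $a=|\hat B_0^\top w|$. Start the flow $\dot\Delta=-\nabla\varphi$ at the gain $\Delta_0$ given by part 1 of Lemma 4 for $\tau=\tau_0$. The solution stays in a compact sublevel set and converges to $0$, because $\hat\mu(h)>0$. For small $h$ it therefore passes through a point $\Delta_1$ with $|\Delta_1|=\tau_1/h$.

Along the solution,

$$-\frac{d}{dT}\sqrt\varphi=\frac{|\nabla\varphi|^2}{2\sqrt\varphi}\ge\frac{\sqrt{\hat\mu(h)}}2\,|\dot\Delta|.$$

Integrating,

$$\sqrt{\hat\mu(h)}\,\big(|\Delta_0|-|\Delta_1|\big)\le2\Big(\sqrt{\varphi(\Delta_0)}-\sqrt{\varphi(\Delta_1)}\Big).$$

Multiply by $h$ and apply both parts of Lemma 4 to obtain

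$$\limsup_{h\to0}\sqrt{\hat\mu(h)}\le2\,\frac{\sqrt{f_a(\tau_0)}-\sqrt{f_b(\tau_1)}}{\tau_0-\tau_1}.$$

Choose $w$ so that $a\to b$, and then let $\tau_1\to\tau_0$. With $x=b\tau_0=1/2$, this gives

$$\limsup_{h\to0}\hat\mu(h)\le\frac{f_b'(\tau_0)^2}{f_b(\tau_0)}=\frac4{x(2-x)^3}=\frac{64}{27}.\qquad∎$$

#### Proof of Proposition 1

Since $\hat R\to\rho I$, the hypothesis says that $|G|^2/\varphi\to16/27$. Lemma 3 then forces $\delta\to0$. Solving the recursion $y_{t+1}=\frac12y_t-\frac12((1-2S)y)_t$ gives

$$\sum_t|y_t-2^{-t}y_0|^2\le\delta\varphi=o(\varphi).$$

In particular, $|y_0|^2/\varphi\to3/4$.

Let $\chi(s)=\sum_{t\le n}c_ts^t$ be the characteristic polynomial of $F$. Its coefficients satisfy $|c_t|\le2^n$, because $F$ is Schur. By the Cayley–Hamilton theorem,

$$0=\sum_{t\le n}c_ty_t=\chi(1/2)\,y_0+o(\sqrt\varphi).$$

Thus $\chi(1/2)\to0$, so an eigenvalue of $F$ tends to $1/2$. Finally,

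$$\tfrac12-o(1)\le\|I-F\|\le h_j\|\mathsf A\|+h_j\|\mathsf B\|\,|K_j|,$$

which gives the bound on $K_j$. ∎

#### Proof of Corollary 2

With $r=J_h-J_h^*$,

$$\dot r\le-\tfrac12|\nabla J_h|^2+\tfrac12|\mathsf d|^2\le-\tfrac12\mu(h)\,r+\tfrac12|\mathsf d|^2.$$

So solutions remain in compact sublevel sets, and $\gamma(h)\le1/\mu(h)$. Conversely, any $K\in\mathcal G_h$ is an equilibrium for the constant disturbance $\mathsf d=\nabla J_h(K)$, which gives $\gamma(h)\ge1/\mu(h)$. The claim follows from (7). ∎
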